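# Two-Sided Perturbation Bounds for Restricted Approximations of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed Markov chain can be stabilized by confining it to a subset of the state space. We determine how much the best subset achieves. Consider any transition kernel with a stationary distribution, and any state-dependent bound on the one-step error in total variation. Assess a subset by its largest long-run bias, over all perturbations obeying that bound and all rules for handling attempts to leave the subset. Up to universal constants, the smallest value of this bias is the infimum over $T$ of the sum of two terms. They are the stationary mass of the starting points that have not mixed, in the Cesàro sense, by time $T$, and the expected error accumulated in $T$ stationary steps, truncated at one. In particular, it suffices to control the mean of the one-step error. A nearly optimal subset comes from an optimal stopping problem for the unperturbed chain. As an application, Monte Carlo within Metropolis with $N$ samples has a restriction with stationary bias $O(N^{-1}\log N)$, provided that the exact chain is $V$-uniformly ergodic and the variance of the weights satisfies an integrability condition. No inverse moments are needed.

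## 1 Introduction

Approximate Markov chain Monte Carlo methods replace an ideal transition kernel by one that can be simulated. Often the approximation is good on most of the state space and poor on a small part of it. That part may trap the perturbed chain and ruin its long-run behavior.

Medina-Aguayo, Rudolf and Schweizer [MRS20] proposed *restricted approximations* as a remedy. They assume that the ideal chain is $V$-uniformly ergodic and confine the perturbed chain to $B_R=\{V\le R\}$. If the one-step error at each $x\in B_R$ is at most a small multiple of $V(x)/R$, they obtain a perturbation bound of order $\log R/R$. Thus the Lyapunov function dictates both the set and the shape of the errors that can be tolerated. We leave both free and ask:

- Given a chain and a profile of one-step errors, how small a bias can the best restriction guarantee?
- Which set achieves it?

We answer both questions up to universal constants, for every chain with a stationary distribution and every error profile.

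**Perturbation theory.** Let $(X_n)_{n\in\mathbb N_0}$ have transition kernel $P$ and stationary distribution $\pi$. Suppose that the perturbed transition from $x$ differs from $P(x,\cdot)$ by at most $\varepsilon(x)$ in total variation. We choose a set $B$. An adversary then chooses the perturbation and decides where in $B$ the chain goes when it tries to leave. Let $\mathcal R(P,\varepsilon)$ be the smallest long-run bias that we can guarantee. Theorem 2 states that

$$
\mathcal R(P,\varepsilon)\asymp\inf_{T\ge0}\Big[\pi\{x:\text{ not mixed from }x\text{ by time }T\}+\mathbb E_\pi\min\Big\{1,\sum_{j<T}\varepsilon(X_j)\Big\}\Big].
$$

Here "mixed" means that the average of $P^0(x,\cdot),\dots,P^T(x,\cdot)$ is within $1/4$ of $\pi$. No reversibility, irreducibility or Lyapunov condition is assumed.

The second term is at most $T\pi(\varepsilon)$. Hence, after restriction, a constant error is the worst among all errors with the same mean, up to a constant factor. For a $V$-uniformly ergodic chain the order $\log R/R$ therefore requires only $\pi(\varepsilon)\le 1/R$. Since the formula is two-sided, it also identifies the chains for which a given rate is possible.

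The nearly optimal set solves a Bellman equation involving $P$ and $\varepsilon$. Unlike $B_R$, it is usually not available in closed form. Our constants are explicit but large.

**Monte Carlo within Metropolis.** In Section 4 we apply the upper bound to the Monte Carlo within Metropolis (MCwM) algorithm, for latent variables and for doubly-intractable targets. For any ergodic Metropolis–Hastings (MH) chain and any unbiased non-negative weights, suitable restrictions are consistent as the sample size $N$ grows. In the normal-normal model of [MRS20] we obtain a stationary bias $O(\sqrt{\log N}/N)$ for all parameter values.

## 2 Preliminaries

Let $G$ be a Borel subset of a Polish space. All sets and functions are measurable. For probability measures $\mu,\nu$ we write

$$
\|\mu-\nu\|=\sup_F|\mu(F)-\nu(F)|=\sup_{0\le f\le1}\big(\mu(f)-\nu(f)\big),
$$

which is half of the distance used in [MRS20]. Throughout, $P$ is a transition kernel on $G$ with stationary distribution $\pi$, and $\varepsilon\colon G\to[0,1]$ is a function, the *error profile*.

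Let $B\subseteq G$ be non-empty. A transition kernel $\widetilde P$ on $B$ is called *admissible* if

$$
\widetilde P(x,F)\ge P(x,F)-\varepsilon(x),\qquad x\in B,\ F\subseteq B. \tag{1}
$$

For example, let $\widehat P$ be a kernel on $G$ with $\|\widehat P(x,\cdot)-P(x,\cdot)\|\le\varepsilon(x)$. Any rule that redirects its exits from $B$ back into $B$ gives an admissible kernel. The rule of [MRS20] is *rejection*:

$$
\widehat P_B(x,F)=\widehat P(x,F)+\mathbf 1_F(x)\,\widehat P(x,B^c),\qquad x\in B,\ F\subseteq B.
$$

An admissible kernel need not have a stationary distribution, so we define

$$
\operatorname{bias}(\widetilde P)=\sup_{x\in B}\limsup_{n\to\infty}\Big\|\frac1n\sum_{j<n}\widetilde P^j(x,\cdot)-\pi\Big\|,
\qquad
\mathcal R(P,\varepsilon)=\inf_{B\neq\emptyset}\ \sup_{\widetilde P\text{ admissible on }B}\operatorname{bias}(\widetilde P).
$$

Two elementary inequalities are used repeatedly.

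**Lemma 1.**

(i) Let $\widetilde P$ be admissible on $B$, and let $g\colon G\to[0,1]$ equal $1$ on $B^c$. Then $\widetilde Pg\le Pg+\varepsilon$ on $B$.

(ii) Let $S$ be a transition kernel with $\|S(x,\cdot)-\pi\|\le\theta$ for all $x$ outside a set $A$. Then, for probability measures $\mu,\nu$,

$$
\|\mu S-\nu S\|\le2\theta\|\mu-\nu\|+\mu(A)+\nu(A).
$$

*Proof.* For (i), apply (1) to $F=\{1-g>u\}\subseteq B$ and integrate over $u\in(0,1)$. For (ii), write $\mu S-\nu S=\int(S(x,\cdot)-\pi)\,(\mu-\nu)(\mathrm dx)$. The measure $|\mu-\nu|$ has mass $2\|\mu-\nu\|$ and is dominated by $\mu+\nu$. ∎

## 3 Quantitative perturbation bounds

For $T\in\mathbb N_0$ put

$$
\bar P_T=\frac1{T+1}\sum_{j=0}^TP^j,\qquad k_T(x)=\mathbb E_x\min\Big\{1,\sum_{j<T}\varepsilon(X_j)\Big\},
$$

where $(X_j)$ is the unperturbed chain. Define

$$
\omega(T)=\pi\big\{x:\|\bar P_T(x,\cdot)-\pi\|>\tfrac14\big\},\qquad \kappa(T)=\pi(k_T),
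$$

$$
\Phi(P,\varepsilon)=\inf_{T\in\mathbb N_0}\big(\omega(T)+\kappa(T)\big).
$$

By stationarity, $\kappa$ is subadditive and

$$
\kappa(T)\le\min\{1,T\pi(\varepsilon)\}, \tag{2}
$$

with equality if $\varepsilon$ is constant. Also $\Phi(P,\varepsilon)\le\omega(0)\le1$. Our main result is the following.

**Theorem 2.** For every transition kernel $P$ with stationary distribution $\pi$ and every error profile $\varepsilon$,

$$
2^{-16}\,\Phi(P,\varepsilon)\le\mathcal R(P,\varepsilon)\le2^{20}\,\Phi(P,\varepsilon).
$$

We construct the set in Section 3.1 and bound its bias in Section 3.2. The proof is completed in Section 3.3.

### 3.1 A Lyapunov function from optimal stopping

**Assumption 3.** Let $T\ge1$, let $S$ be either $\bar P_T$ or $P^T$, and suppose that

$$
\eta:=\pi\big\{x:\|S(x,\cdot)-\pi\|>\tfrac14\big\}+\kappa(T)\le2^{-20}.
$$

Under this assumption we fix

$$
\theta=2^{-7},\qquad t=8T,\qquad\lambda=\theta/t,\qquad\zeta=2^{10}\eta,
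$$

and we collect the unfavorable starting points in

$$
A=\big\{x:\|S^8(x,\cdot)-\pi\|>\theta\big\}\cup\{x:k_t(x)>\theta\}.
$$

Deleting states can create new traps, so we do not simply delete $A$. Instead we charge for the time spent there. Let $U\colon G\to[0,1]$ solve

$$
U=\min\Big\{1,\ \frac{\varepsilon+2\lambda\mathbf 1_A+PU}{1+\lambda}\Big\},\qquad\text{and put}\qquad B=\{U<1\}. \tag{3}
$$

The right-hand side is a contraction in the supremum norm, so $U$ exists and is unique. It is the value of a discounted stopping problem in which each step costs $\varepsilon+2\lambda\mathbf 1_A$ and one may quit at price $1$. The set $B$ is the continuation region.

The following lemma is proved in Appendix A.1.

**Lemma 4.** Under Assumption 3,

$$
\pi(A)\le\zeta,\qquad\pi(U)\le5\zeta,\qquad U\le6\theta\ \text{ on }A^c. \tag{4}
$$

In particular $B\supseteq A^c$. Moreover, every admissible kernel $\widetilde P$ on $B$ satisfies, for $x\in B$ and $n\in\mathbb N_0$,

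$$
\widetilde PU(x)\le(1+\lambda)U(x)-2\lambda\mathbf 1_A(x), \tag{5}
$$

$$
\|\widetilde P^n(x,\cdot)-P^n(x,\cdot)\|\le(1+\lambda)^nU(x). \tag{6}
$$

Thus $U$ has two roles. By (5) it is a Lyapunov function that drives every admissible chain out of $A$. By (6) it bounds the combined effect of the errors and the redirected exits.

### 3.2 Restricted approximation

**Theorem 5.** Let Assumption 3 hold and let $B$ be given by (3). Then $\pi(B^c)\le2^{10}\eta$, and every admissible kernel $\widetilde P$ on $B$ has the following properties.

(a) For all $x\in B$ and $n\ge1$,

$$
\Big\|\frac1n\sum_{j<n}\widetilde P^j(x,\cdot)-\pi\Big\|\le2^{15}\Big(\eta+\frac Tn\Big).
$$

The kernel $\widetilde P$ has a unique stationary distribution $\widetilde\pi$, and $\|\widetilde\pi-\pi\|\le2^{15}\eta$.

(b) Suppose that $S=P^T$, and let $p_0$ be a distribution on $B$ with $p_0\le L\pi$. Then

$$
\sup_{n\ge0}\|p_0\widetilde P^n-p_0P^n\|\le2^{17}L\eta.
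$$

*Proof.* The bound on $\pi(B^c)$ follows from (4). We prove (a) here and (b) in Appendix A.1. Put

$$
\nu=\frac1n\sum_{j<n}\widetilde P^j(x,\cdot),\qquad\Delta=\|\nu-\pi\|,\qquad\xi=\frac1{\lambda n}=\frac{2^{10}T}{n}.
$$

By (4),

$$
v:=\nu(U\mathbf 1_{A^c})\le5\zeta+6\theta\Delta.
$$

Since $\|\nu\widetilde P-\nu\|\le1/n$, integrating (5) gives $2\nu(A)\le\nu(U)+\xi$. Together with $\nu(U)\le\nu(A)+v$, this yields

$$
\nu(A)\le v+\xi,\qquad\nu(U)\le2v+\xi.
$$

For $i\le t$ we have $(1+\lambda)^i\le e^\theta\le3/2$. Hence (6) gives

$$
\|\nu-\nu P^i\|\le\|\nu-\nu\widetilde P^i\|+\|\nu\widetilde P^i-\nu P^i\|\le\theta\xi+\tfrac32\nu(U).
$$

The kernel $S^8$ is a convex combination of $P^0,\dots,P^t$, so the same bound holds for $\|\nu-\nu S^8\|$. Applying Lemma 1(ii) to $\|\nu S^8-\pi S^8\|$, we obtain

$$
\Delta\le\theta\xi+\tfrac32\nu(U)+2\theta\Delta+\nu(A)+\pi(A)\le21\zeta+3\xi+26\theta\Delta.
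$$

As $26\theta<1/4$, it follows that $\Delta\le28\zeta+4\xi\le2^{15}(\eta+T/n)$.

For $n=2^{20}T$, all rows of $\frac1n\sum_{j<n}\widetilde P^j$ are within $1/16$ of $\pi$. This kernel is therefore a strict contraction on the probability measures on $B$. It commutes with $\widetilde P$, so its unique fixed point $\widetilde\pi$ is the unique stationary distribution of $\widetilde P$. Integrating the first bound of (a) with respect to $\widetilde\pi$ and letting $n\to\infty$ finishes the proof. ∎

**Illustrating example.** It does not suffice to remove the states where the error is large. Let $G=\{0,\dots,m\}$ with $m\ge2$, and let

$$
P(0,m)=p=1-P(0,0),\qquad P(j,j-1)=1\quad(j\ge1),
$$

where $p>0$ and $mp$ is small. Then $\pi(\{j\})=p/(1+mp)$ for $j\ge1$. Take $\varepsilon=\mathbf 1_{\{1\}}$.

Without restriction, the perturbation can make state $1$ absorbing. If we remove state $1$ and reject moves to it, state $2$ becomes absorbing. In both cases the bias exceeds $1-p$. The set $B=\{0\}$ has bias less than $mp$, and it discards $m-1$ states at which there is no error at all.

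### 3.3 Lower bound and consequences

For a non-empty set $B$ and $x\in B$, define the *restart kernel* $\widetilde P_x$ on $B$ by

$$
\widetilde P_x(y,\cdot)=K(y,\cdot)+\big(1-K(y,G)\big)\delta_x,\qquad K(y,F)=(1-\varepsilon(y))\,P(y,F\cap B). \tag{7}
$$

It sends every error and every exit to $x$, and it is admissible. These kernels already force the lower bound.

**Proposition 6.** For every non-empty $B\subseteq G$,

$$
\sup_{x\in B}\operatorname{bias}(\widetilde P_x)\ge2^{-16}\,\Phi(P,\varepsilon).
$$

The proof is in Appendix A.1. Its idea is that if restarting anywhere is harmless, then the chain must forget its starting point in a small fraction of the time between restarts.

*Proof of Theorem 2.* The lower bound is Proposition 6. For the upper bound, fix $T$ and put $\eta=\omega(T)+\kappa(T)$. If $\eta>2^{-20}$, then $\mathcal R(P,\varepsilon)\le1\le2^{20}\eta$. If $\eta\le2^{-20}$ and $T\ge1$, apply Theorem 5(a) with $S=\bar P_T$.

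Finally let $\eta\le2^{-20}$ and $T=0$. At most one point satisfies $\|\delta_x-\pi\|\le1/4$, so there is an $x$ with $\pi(\{x\})=1-\eta$. The set $B=\{x\}$ has bias $\eta$. ∎

**Remark 7.** The upper bound holds for every exit rule, including rejection. The lower bound uses the adversary's freedom to choose the rule, and it can fail for rejection alone.

For an example, let $G=\{1,2,3\}$ and $\varepsilon=\mathbf 1_{\{3\}}$. Let $P(1,2)=P(2,1)=p^2$, $P(2,3)=p$ and $P(3,2)=1$, with the remaining mass on the diagonal. Rejection on $\{1,2\}$ has bias $p/(2+p)$. However, $\Phi\ge1/3$ for small $p$, because $\omega(T)\ge1/3$ for $T\le p^{-2}/4$ and $\kappa(T)\ge1/3$ for larger $T$.

We write $\mathcal R(P,h)$ when the profile is a constant $h$, and we put $\omega_*(T)=\min_{T'\le T}\omega(T')$.

**Corollary 8.** For every $P$ and $\varepsilon$,

$$
\mathcal R(P,\varepsilon)\le2^{36}\,\mathcal R\big(P,\pi(\varepsilon)\big).
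$$

Moreover, for fixed $P$ and $h\downarrow0$:

1. $\mathcal R(P,h)=O(h)$ if and only if $\omega(T)=0$ for some $T$.
2. $\mathcal R(P,h)=O(h\log(1/h))$ if and only if $\omega_*$ decays at least exponentially.
3. For $k>0$, $\mathcal R(P,h)=O(h^{k/(k+1)})$ if and only if $\omega_*(T)=O(T^{-k})$.

*Proof.* The first claim follows from (2) and Theorem 2. The "if" parts follow by optimizing $\Phi(P,h)\le\omega_*(T)+Th$ over $T$. Conversely, $\Phi(P,h)<\varphi\le1$ implies $\omega_*(\varphi/h)<\varphi$. Insert $\varphi=Ch$, $\varphi=Ch\log(1/h)$ and $\varphi=Ch^{k/(k+1)}$, respectively, and let $h\downarrow0$. ∎

Suppose that

$$
\|P^n(x,\cdot)-\pi\|\le CV(x)\alpha^n\qquad\text{with }V\ge1,\ \pi(V)<\infty,\ \alpha<1, \tag{8}
$$

as is the case under $V$-uniform ergodicity. Summing $\min\{1,CV(x)\alpha^n\}$ over $n$ gives

$$
\|\bar P_T(x,\cdot)-\pi\|\le C'\,\frac{1+\log V(x)}{T+1}. \tag{9}
$$

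By Markov's inequality $\omega$ decays exponentially, so the second case applies. For a particular chain the logarithm need not be the true order.

**Gaussian example.** Let $P$ be the random walk Metropolis kernel with target $\pi=\mathcal N(0,1)$ and proposal $\mathcal N(x,\gamma^2)$. This is the ideal chain of the log-normal example in [MRS20]. We claim that, for fixed $\gamma>0$,

$$
\mathcal R(P,h)\asymp h\sqrt{\log(1/h)}\qquad(h\downarrow0),
$$

and that the order is the same if rejection is the only exit rule allowed.

By [MT96, Theorem 3.2], this chain satisfies (8) with $V(x)=e^{c_0|x|}$ for some $c_0>0$. Then (9) gives $\omega(T)\le Ce^{-cT^2}$, and the upper bound follows from Theorem 2.

For the lower bound, fix $B$ and consider the kernels $(1-h)P_B+h\delta_x$ with $x\in B$. They arise from $(1-h)P+h\delta_x$ by rejection. Let $\eta$ be the supremum of their biases. We may assume $\eta\le\sqrt h$, and then $\pi(B^c)\le\eta\le\sqrt h$. By reversibility, $\pi(\cdot\mid B)$ is stationary for $P_B$, and it is within $\eta$ of $\pi$. Proposition 6, applied to $P_B$ on the state space $B$, gives

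$$
2\eta\ge2^{-16}\,\Phi(P_B,h).
$$

Under $P_B$ we have $\mathbb E_x|X_j-x|\le j\gamma$. If $|x|\ge2+2\gamma T$, then $|X_j|<2$ has probability at most $1/2$ for every $j\le T$, whereas $\pi((-2,2)\mid B)>3/4$ for small $h$. The function $\omega$ of $P_B$ therefore satisfies

$$
\omega(T)\ge\pi\{|x|\ge2+2\gamma T\}-\sqrt h.
$$

For a suitable $c_1>0$ and small $h$, this is at least $\sqrt h$ whenever $T\le c_1\sqrt{\log(1/h)}$. Hence $\Phi(P_B,h)\ge c_1h\sqrt{\log(1/h)}$, which proves the claim.

### 3.4 Relationship to earlier work

Most perturbation bounds control the one-step error in a supremum or operator norm. This is so for uniformly ergodic chains [Mit05], under Lyapunov conditions [RS18], and in $L^2(\pi)$ [NR21]; see [RSQ24] for a survey. Sharpness is usually shown on an example, such as the two-state chain in [JM17].

The closest result is the restricted approximation theorem of [MRS20, Section 3.2]. Its perturbed kernels are admissible on $B_R$ for the profile $\varepsilon=\min\{1,V/R\}$. Theorem 5(b) gives the same order $\log R/R$ for every profile with mean $O(1/R)$, and it also covers slower mixing. In exchange, our set is not explicit, and part (b) needs a bounded initial density, while [MRS20] only needs $p_0(V)<\infty$.

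Admissible kernels with $\varepsilon=0$ are known as general augmentations. Infanger, Glynn and Liu [IGL22] prove that they converge when the truncation sets are sublevel sets of a given coercive Lyapunov function. Our inequality (5) uses their observation that redirecting exits from a sublevel set cannot worsen a drift inequality. Their first example also shows the trapping effect of our illustrating example. The additional step here is to construct the Lyapunov function from the error profile, and to prove that the resulting set is optimal up to constants.

Gaitonde and Mossel [GM25] also measure the error by its stationary mean. For a finite chain with spectral gap $\gamma$, they show that adding restarts from a distribution of bounded density recovers $\pi$ with error $\sqrt{\pi(\varepsilon)/\gamma}$, up to logarithms. Their hypothesis differs from ours, since a spectral gap alone does not bound $\omega$. Removing a small set to improve a graph or chain is also the idea behind expander pruning [SW19] and the passage from weak to ordinary Poincaré inequalities in [HJL+26].

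Restart perturbations are used for lower bounds by Vial and Subramanian [VS19], for reversible chains with constant error and no restriction. Without restriction, the link between sensitivity and mixing goes through the fundamental matrix; see [Sch68] and [ALW97]. Identity (13) below is a version of that link for a killed chain. We are not aware of an earlier two-sided bound that optimizes over the restriction or allows a general error profile.

## 4 Monte Carlo within Metropolis

Let $Q$ be a proposal kernel and let $r(x,z)$ be the MH ratio for $\pi$. Following [Tie98], there is a symmetric set on which

$$
\pi(\mathrm dz)Q(z,\mathrm dx)=r(x,z)\,\pi(\mathrm dx)Q(x,\mathrm dz),\qquad r(x,z)\,r(z,x)=1,
$$

and $r=0$ outside that set. For an acceptance probability $c\colon G^2\to[0,1]$, let $M_c$ be the kernel that proposes from $Q$ and accepts with probability $c$. The MH kernel is $M_a$ with $a=\min\{1,r\}$.

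For each $x$, let $W_N(x)$ be an average of $N$ independent copies of a non-negative random variable with mean $1$ and variance $s(x)^2\le\infty$. The MCwM kernel is $M_{a_N}$ with

$$
a_N(x,z)=\mathbb E\min\Big\{1,\ r(x,z)\frac{W'}{W}\Big\},
$$

where $W$ and $W'$ are independent. When $W=0$, any acceptance rule may be used. There are two settings:

- **Latent variables:** $W=W_N(x)$ and $W'=W_N(z)$. Here we put $\bar\pi=\pi$.
- **Doubly-intractable distributions:** $W=W_N(z)$ and $W'=W_N(x)$. Here we put $\bar\pi=\pi Q$.

The *restricted* MCwM algorithm additionally rejects all proposals outside a set $B$. We measure the noise by

$$
w_N=\mathbb E(1-W_N)_+\le\frac{s}{2\sqrt N},\qquad\psi_N=\mathbb E\min\big\{|W_N-1|,\,|W_N-1|^2\big\}\le\frac{s^2}N.
$$

Theorem 5 allows any kernel with stationary distribution $\pi$ as the ideal one. We use $M_b$ with

$$
b(x,z)=\mathbb E\min\{W,\ r(x,z)W'\}.
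$$

This is the acceptance probability of the pseudo-marginal algorithm [AR09], averaged over its stationary weights, or its counterpart with the two weights exchanged. The idea of gaining an order by comparing a noisy chain with an exact randomized one appears in [NFW12]. The next lemma is proved in Appendix A.2.

**Lemma 9.** The kernel $M_b$ is reversible with respect to $\pi$, and for all $x\in G$,

$$
\|M_a(x,\cdot)-M_b(x,\cdot)\|\le w_N(x)+M_aw_N(x).
$$

Furthermore, $\|M_{a_N}(x,\cdot)-M_b(x,\cdot)\|$ is at most $\psi_N(x)$ for latent variables, and at most $Q\psi_N(x)$ for doubly-intractable distributions.

**Corollary 10.** For $T\in\mathbb N$ and $p\ge1$ let

$$
\eta_N=\pi\big\{x:\|M_a^T(x,\cdot)-\pi\|>\tfrac18\big\}+T\,\bar\pi(\psi_N)+(16T)^p\,\pi(w_N^p).
$$

If $\eta_N\le2^{-20}$, then there is a set $B_N$ on which the restricted MCwM chain has a unique stationary distribution $\pi_N$, and

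$$
\|\pi_N-\pi\|\le2^{15}\eta_N.
$$

In particular, for suitable sets $B_N$ and $N\to\infty$:

1. If $\|M_a^n(x,\cdot)-\pi\|\to0$ for $\pi$-almost every $x$, then $\|\pi_N-\pi\|\to0$.
2. If $M_a$ satisfies (8), $\bar\pi(s^2)<\infty$, and $\pi(s^p)<\infty$ for some $p>2$, then $\|\pi_N-\pi\|=O(N^{-1}\log N)$.

*Proof.* The identity $M_a^T-M_b^T=\sum_{j<T}M_a^j(M_a-M_b)M_b^{T-1-j}$ and Lemma 9 give

$$
\|M_a^T(x,\cdot)-M_b^T(x,\cdot)\|\le\sum_{j<T}M_a^j(w_N+M_aw_N)(x).
$$

The right-hand side has $L^p(\pi)$-norm at most $2T\pi(w_N^p)^{1/p}$. It therefore exceeds $1/8$ on a set of $\pi$-measure at most $(16T)^p\pi(w_N^p)$.

Take $P=M_b$ and $S=M_b^T$, with $\varepsilon=\min\{1,\psi_N\}$ or $\varepsilon=\min\{1,Q\psi_N\}$ according to the setting. By (2), Assumption 3 holds with $\eta\le\eta_N$. By Lemma 9 the restricted MCwM kernel is admissible, so Theorem 5(a) gives the bound.

For the first consequence, the law of large numbers in $L^1$ shows that $w_N\to0$ pointwise, and $\psi_N\le2w_N\le2$. For fixed $T$, the last two terms of $\eta_N$ thus tend to zero by dominated convergence. Now let $T$ grow sufficiently slowly with $N$.

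For the second consequence, note that the last two terms are at most

$$
\frac{T\,\bar\pi(s^2)}N+\Big(\frac{8T}{\sqrt N}\Big)^p\pi(s^p). \tag{10}
$$

By (8), the first term is at most $8C\pi(V)\alpha^T$, which is $O(1/N)$ for a suitable $T=O(\log N)$. ∎

**Log-normal example.** In this doubly-intractable example from [MRS20], $M_a$ is the kernel of our Gaussian example and $s(x)^2=\exp(|x|^q)-1$. Corollary 10 gives consistency for every $q>0$.

If $q<2$, all powers of $s$ are integrable under $\pi$ and under $\pi Q=\mathcal N(0,1+\gamma^2)$. By (8) with $V=e^{c_0|x|}$, the first term of $\eta_N$ is at most $Ce^{-cT^2}$. Taking $T$ of order $\sqrt{\log N}$ and $p=3$ in (10), we obtain

$$
\|\pi_N-\pi\|=O\Big(\frac{\sqrt{\log N}}N\Big). \tag{11}
$$

**Normal-normal model.** In this latent variable example from [MRS20], the proposal is again a Gaussian random walk. The target is $\mathcal N(z,\gamma_{Z,Y}^{-1})$, where $\gamma_{Z,Y}^{-1}=\gamma_Z^{-1}+\gamma_Y^{-1}$ for precisions $\gamma_Y,\gamma_Z>0$. As computed in [MRS20, Section 4.2],

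$$
1+s(x)^2\propto\exp\Big(\frac{\gamma_Z\,\gamma_{Z,Y}}{\gamma_Y+2\gamma_Z}(z-x)^2\Big).
$$

Hence $\pi(s^p)<\infty$ for $p<2+\gamma_Y/\gamma_Z$, and (11) holds for all $\gamma_Y,\gamma_Z>0$.

For comparison, [MRS20] obtains the order $\log N/\sqrt N$ when $\gamma_Y>\sqrt2\,\gamma_Z$. That bound holds for an explicit interval and uniformly in the number of steps, whereas (11) concerns the stationary distribution on the set (3).

## A Technical proofs

### A.1 Proofs for Section 3

*Proof of Lemma 4.* We first bound $\pi(A)$. Put $d_i(x)=\|S^i(x,\cdot)-\pi\|$ and $A_0=\{d_1>1/4\}$. Since $\pi S=\pi$, Lemma 1(ii) gives

$$
d_{i+1}\le\tfrac12d_i+S^i\mathbf 1_{A_0}+\pi(A_0).
$$

As $d_0\le1$, it follows that

$$
d_8\le2^{-8}+\sum_{i=0}^72^{i-7}\big(S^i\mathbf 1_{A_0}+\pi(A_0)\big).
$$

The sum has $\pi$-mean at most $4\pi(A_0)$, so $\pi\{d_8>2^{-7}\}\le2^{10}\pi(A_0)$. By subadditivity, $\pi\{k_t>\theta\}\le\kappa(t)/\theta\le2^{10}\kappa(T)$. Therefore

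$$
\pi(A)\le\zeta\qquad\text{and}\qquad\kappa(t)\le\theta\zeta.
$$

Next we bound $U$. Let $\rho=(1+\lambda)^{-1}$ and $g=\varepsilon+2\lambda\mathbf 1_A$. By (3) we have $U\le g+\rho PU$, so

$$
Y_j=\rho^jU(X_j)+\sum_{i<j}g(X_i)
$$

is a submartingale. Let $\tau$ be the first $j\ge0$ with $\sum_{i\le j}\varepsilon(X_i)>1$. For $n\le t$, both $\mathbf 1_{\{\tau<n\}}$ and $\sum_{i<\tau\wedge n}\varepsilon(X_i)$ are at most $\min\{1,\sum_{i<t}\varepsilon(X_i)\}$. Moreover,

$$
\rho^{\tau\wedge n}U(X_{\tau\wedge n})\le\mathbf 1_{\{\tau<n\}}+\rho^nU(X_n).
$$

Optional stopping at $\tau\wedge n$ thus yields

$$
U\le2k_t+2\lambda\sum_{i<t}P^i\mathbf 1_A+\rho^nP^nU,\qquad0\le n\le t. \tag{12}
$$

Integrate (12) for $n=t$ with respect to $\pi$. Since $\rho^t\le(1+\theta)^{-1}$, we get

$$
\frac\theta{1+\theta}\,\pi(U)\le2\kappa(t)+2\theta\pi(A)\le4\theta\zeta.
$$

Hence $\pi(U)\le5\zeta$, which is at most $\theta$ because $\eta\le2^{-20}$.

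Now average (12) over $n$, using the weights of the convex combination $S^8$. For $x\notin A$ this gives

$$
U(x)\le4\theta+S^8U(x)\le5\theta+\pi(U)\le6\theta,
$$

which completes the proof of (4).

On $B$, equation (3) reads $PU+\varepsilon=(1+\lambda)U-2\lambda\mathbf 1_A$. Since $U=1$ on $B^c$, Lemma 1(i) gives (5).

For (6), let $f\colon G\to[0,1]$. We show by induction that $\widetilde P^nf\le P^nf+(1+\lambda)^nU$ on $B$. This is clear for $n=0$. Suppose it holds for $n$. Then

$$
g_n=\min\{1,\ P^nf+(1+\lambda)^nU\}
$$

dominates $\widetilde P^nf$ on $B$ and equals $1$ on $B^c$. By Lemma 1(i), on $B$,

$$
\widetilde P^{n+1}f\le Pg_n+\varepsilon\le P^{n+1}f+(1+\lambda)^n(PU+\varepsilon)\le P^{n+1}f+(1+\lambda)^{n+1}U.
$$

Taking the supremum over $f$ proves (6). ∎

*Proof of Theorem 5(b).* Write $p_n=p_0P^n$ and $\widetilde p_n=p_0\widetilde P^n$, and put

$$
\Delta=\sup_n\|\widetilde p_n-p_n\|,\qquad v=5L\zeta+6\theta\Delta.
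$$

Since $p_n\le L\pi$, (4) gives $p_0(U)\le v$ and $\widetilde p_n(U\mathbf 1_{A^c})\le v$ for all $n$. From (5) and $U\le1$ we get

$$
\widetilde PU\le(1-\lambda)U+2\lambda U\mathbf 1_{A^c}.
$$

By induction, $\widetilde p_n(U)\le2v$ for all $n$.

Let $m=1/\lambda=2^{10}T$. Integrating (5) and summing over $m$ consecutive times gives

$$
\frac2m\sum_{j=i}^{i+m-1}\widetilde p_j(A)\le\widetilde p_i(U)+\frac1m\sum_{j=i}^{i+m-1}\widetilde p_j(U)\le4v.
$$

So any $m$ consecutive times contain a $j$ with $\widetilde p_j(A)\le2v$.

We have $(1+\lambda)^{t+m}\le e^{1+\theta}<3$. For $n\le t+m$, (6) therefore gives $\|\widetilde p_n-p_n\|\le3v$. For $n>t+m$, choose $j$ with $n-t-m<j\le n-t$ and $\widetilde p_j(A)\le2v$. By (6) and Lemma 1(ii) for $S^8=P^t$,

$$
\begin{aligned}
\|\widetilde p_n-p_n\|&\le\|\widetilde p_j\widetilde P^{n-j}-\widetilde p_jP^{n-j}\|+\|\widetilde p_jP^t-p_jP^t\|\\
&\le6v+2\theta\Delta+2v+L\zeta.
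\end{aligned}
$$

Thus $\Delta\le41L\zeta+50\theta\Delta$. As $50\theta<1/2$, we conclude that $\Delta\le82L\zeta\le2^{17}L\eta$. ∎

*Proof of Proposition 6.* Fix any $\eta>\sup_{x\in B}\operatorname{bias}(\widetilde P_x)$. It suffices to show that $\Phi(P,\varepsilon)\le2^{16}\eta$. Since $\Phi\le1$, we may assume $\eta\le2^{-16}$. The restart chains live on $B$, so $\pi(B^c)<\eta$.

*Step 1: discounted occupation measures.* For $\beta\in(0,1)$ and $x\in B$ let

$$
\nu_x=(1-\beta)\sum_{n\ge0}\beta^n\widetilde P_x^n(x,\cdot).
$$

Let $J=\beta K$, with $K$ defined by (7) on all of $G$. Then $J\le P$. From $\nu_x=(1-\beta)\delta_x+\beta\nu_x\widetilde P_x$ we obtain

$$
\nu_x=\nu_xJ+c(x)\delta_x\qquad\text{for some }c(x)\ge1-\beta.
$$

Iterating gives

$$
\nu_x-\nu_xJ^n=c(x)\sum_{j<n}J^j(x,\cdot),\qquad n\ge0. \tag{13}
$$

In particular, $\nu_x$ is the normalization of $\sum_{j\ge0}J^j(x,\cdot)$, so it depends measurably on $x$.

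The measure $\nu_x$ is also the mixture of the averages $\frac1n\sum_{j<n}\widetilde P_x^j(x,\cdot)$ with weights $(1-\beta)^2n\beta^{n-1}$. Hence $\limsup_{\beta\uparrow1}\|\nu_x-\pi\|<\eta$ for every $x\in B$. By Fatou's lemma we can fix $\beta$ such that

$$
B'=\{x\in B:\|\nu_x-\pi\|\le\eta\}\quad\text{satisfies}\quad\pi(B')\ge1-\eta.
$$

Let $c_*=\inf_{x\in B'}c(x)>0$ and $T=\lfloor80\eta/c_*\rfloor$. Then

$$
Tc_*\le80\eta<(T+1)c_*. \tag{14}
$$

*Step 2: the bound on $\kappa(T)$.* Let $u(y)=1-J^T(y,G)$. Taking total masses in (13) gives $\nu_x(u)\le Tc(x)$. For $x\in B'$ we thus have $\pi(u)\le Tc(x)+\eta$. Minimizing over $x$ and using (14),

$$
\pi(u)\le81\eta. \tag{15}
$$

Since $1-e^{-a}\ge\frac12\min\{1,a\}$ for $a\ge0$,

$$
u(y)\ge1-\mathbb E_y\prod_{j<T}\big(1-\varepsilon(X_j)\big)\ge\tfrac12k_T(y).
$$

Therefore $\kappa(T)\le162\eta$.

*Step 3: the bound on $\omega(T)$.* Put $B''=B'\cap\{u\le1/40\}$. By (15),

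$$
\pi(G\setminus B'')\le3241\eta\le\tfrac1{20}. \tag{16}
$$

The measure $\sigma=\pi-\pi J^{T+1}$ is non-negative because $J\le P$, and it does not depend on $x$. For $x\in B''$ and any set $F$, identity (13) with $n=T+1$ gives

$$
\Big|c(x)\sum_{j=0}^TJ^j(x,F)-\sigma(F)\Big|\le2\eta.
$$

Divide by $(T+1)c(x)$, which exceeds $80\eta$ by (14). For $j\le T$, the measure $P^j(x,\cdot)-J^j(x,\cdot)$ is non-negative and has mass at most $u(x)\le1/40$. Consequently

$$
\Big|\bar P_T(x,F)-\frac{\sigma(F)}{(T+1)c(x)}\Big|\le\frac1{20}\qquad\text{for all }F.
$$

The choice $F=G$ shows that the mass of $\sigma/((T+1)c(x))$ is within $1/20$ of $1$. So $\bar\sigma=\sigma/\sigma(G)$ is well defined, and

$$
\|\bar P_T(x,\cdot)-\bar\sigma\|\le\tfrac1{10},\qquad x\in B''.
$$

Integrating with respect to $\pi$ and using $\pi\bar P_T=\pi$ and (16), we get $\|\pi-\bar\sigma\|\le\frac1{10}+\frac1{20}$. Hence $\|\bar P_T(x,\cdot)-\pi\|\le1/4$ on $B''$, and so $\omega(T)\le3241\eta$.

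Steps 2 and 3 give $\Phi(P,\varepsilon)\le3403\eta\le2^{16}\eta$. ∎

### A.2 Proofs for Section 4

*Proof of Lemma 9.* Where $r>0$, exchanging $x$ and $z$ exchanges $W$ and $W'$ and inverts $r$. There we have

$$
b(z,x)=\mathbb E\min\{W',\,W/r(x,z)\}=b(x,z)/r(x,z).
$$

Where $r=0$, both $b(x,z)$ and $b(z,x)$ vanish. This proves reversibility.

Jensen's inequality gives $b\le a\le1$. On the other hand,

$$
\min\{W,rW'\}\ge a\min\{W,W'\}\ge a\big(1-(1-W)_+-(1-W')_+\big).
$$

Hence

$$
0\le a(x,z)-b(x,z)\le a(x,z)\big(w_N(x)+w_N(z)\big). \tag{17}
$$

Next let $Z=\min\{1,rW'/W\}$, with any value in $[0,1]$ if $W=0$. Then $a_N=\mathbb EZ$ and $b=\mathbb E[WZ]$. Since $1-W$ is centered and independent of $W'$,

$$
a_N-b=\mathbb E\Big[(1-W)\big(Z-\min\{1,rW'\}\big)\Big].
$$

For $W>0$, the numbers $Z$ and $\min\{1,rW'\}$ lie in $[0,1]$, and the smaller is at least $\min\{W,1/W\}$ times the larger. They therefore differ by at most $\min\{1,|W-1|\}$. This also holds for $W=0$. It follows that

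$$
|a_N-b|\le\mathbb E\min\{|W-1|,\,|W-1|^2\}. \tag{18}
$$

The right-hand side is $\psi_N(x)$ for latent variables and $\psi_N(z)$ for doubly-intractable distributions.

For any two acceptance probabilities $c$ and $c'$,

$$
\|M_c(x,\cdot)-M_{c'}(x,\cdot)\|\le\int|c(x,z)-c'(x,z)|\,Q(x,\mathrm dz).
$$

Inserting (17) and (18), and using $a(x,z)Q(x,\mathrm dz)\le M_a(x,\mathrm dz)$, proves the lemma. ∎
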